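# ResView: Private Range Counting Below the Square-Root Rate in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate can a differentially private view of a $d$-dimensional table be when $d$ grows with the data? HDPView (Kato et al., 2022) bounds the error of a range counting query by a sum over the blocks of its view, under an assumption on how records are scattered inside each block. We construct a purely private view whose published error bound needs no such assumption and covers all range queries at once.

Let $s$ be the cost of the best partition of the data into blocks, which is $O(n)$ for $n$ records. Up to a factor $O(\epsilon^{-1}\log^2N)$, where $N$ is the domain size, the error is at most $\sqrt s$ in every dimension, $s^{1/2-1/O(c\log^2c)}$ when $d\le c\log s$, and $(O(\log s/d))^d$ when $d\le\log s$. With our lower bounds, this locates two thresholds for $n$ records in $[n]^d$. Error $n^{o(1)}$ is possible exactly when $d=o(\log n)$, and error $n^{1/2-\Omega(1)}$ is possible exactly when $d=O(\log n)$. The construction is information-theoretic.

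## 1 Introduction

An analyst who explores a sensitive table does not know in advance which range counts will matter. A *privacy-preserving materialized view*, or *p-view* [1], is therefore published once and queried freely. It divides the domain into blocks and stores one count per block.

The main theorem on HDPView [1, Theorem 5] bounds the error of one query by a quantity of order
$$\epsilon^{-1}\sum_i \xi_i w_i k_i \tag{1}$$
plus a deviation term. Here $k_i$ is the depth of block $i$, $w_i$ is the fraction of that block inside the query, and $\xi_i$ is an assumed bound on how unevenly its records are scattered. The numbers $\xi_i$ depend on the private data and are not released. The bound grows linearly with the number of blocks covered, and nothing relates these blocks to a good partition.

The strongest general guarantees we know come from other mechanisms. For constant $\epsilon$, private partitions give error $\mathrm{poly}(d)\log N+(\log n)^{O(d)}$ [2], and a recent theorem of Fitzsimons gives $O(\sqrt n\log N)$ [3]. The first bound becomes vacuous around $d=\log n/\log\log n$. From there on, the best known dependence on $n$ was $\sqrt n$.

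**Our proposal.** ResView selects a partition that competes with the best one and subtracts the resulting block counts from the data. A shallow range tree reduces each query on the residual to a few queries on small grids. On each grid, a low-degree polynomial splits the queries into a part that tolerates Gaussian noise and a part with very small coefficients. Only the second part pays the square-root rate.

**Contributions.** First, we replace (1) by an unconditional bound that is published with the view and is at most the square root of the optimal partition cost, up to a factor polynomial in $\log N$ and $1/\epsilon$. Second, we improve the square-root rate polynomially throughout logarithmic dimension. Both statements are in Theorem 2. Third, we show that this range of dimensions cannot be enlarged (Theorem 3 and Corollary 1).

**Preview of result.** Table 1 shows the worst case. In the upper bounds for ResView and their conditions, $n$ can be replaced by the partition cost $s$, which may be much smaller.

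*Table 1. Maximum error for $n$ records in $[n]^d$ with $\epsilon=1$. Factors polynomial in $d\log n$ are omitted, and $C$ is an absolute constant.*

| Dimension | Earlier bounds [2, 3] | ResView | Lower bound |
|---|---|---|---|
| $d=o(\log n)$ | $\min\{(\log n)^{O(d)},\sqrt n\}$ | $(C\log n/d)^d=n^{o(1)}$ | $(\log n/(Cd))^d$ |
| $d=c\log n$, constant $c\ge4$ | $\sqrt n$ | $n^{1/2-1/(Cc\log^2c)}$ | $n^{1/2-3/\log c}$ |
| $d=\omega(\log n)$ | $\sqrt n$ | $\sqrt n$ | $n^{1/2-o(1)}$ |

## 2 Related Works

**Data-aware partitioning.** DAWA [4], PrivTree [5] and HDPView [1] reduce noise by grouping cells. Our first step applies the exponential mechanism to the kind of objective used in [1, 4]. We then correct the error left inside the blocks.

**Range counting.** Trees and wavelets give polylogarithmic error in fixed dimension [6, 7]. Dwork, Naor, Reingold and Rothblum [2] use private partitions to replace most of the dependence on the domain by dependence on $n$. Tight bounds for $d=1$ were recently obtained [8, 9]. Our subject is growing $d$, and we do not optimize the logarithmic factors for fixed $d$. Our tree is a private version of the reduction used by Chan [10] for nonprivate range searching in dimension $c\log n$.

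**General workloads.** Nikolov, Talwar and Zhang [11] give nearly optimal mean squared error for every workload and database size, which leaves the task of evaluating that optimum for ranges. Fitzsimons [3] makes private multiplicative weights [12] purely private through a likelihood envelope and a Maurey-type argument. Lemma 2 and the procedure Select adapt his method, and we claim no novelty for them. A pure approximation of a Gaussian release also appears in [13]. Thaler, Ullman and Vadhan [14] release marginals through polynomial approximation and accept its error as bias. We estimate that error with a second mechanism, which is what takes us below $\sqrt n$.

**Lower bounds.** Our lower bounds use the reconstruction method [15, 16] and product constructions of the kind used for the discrepancy of boxes [17, 18]. We include a short proof to make the dependence on $d$ explicit.

## 3 Preliminaries

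### 3.1 Notation

The domain is $U=[u_1]\times\dots\times[u_d]$ with all $u_i\ge2$, and $N=|U|$. The data form a count tensor $X\in\mathbb Z_{\ge0}^U$ with $n=\|X\|_1$. A *block* is a product of intervals, so there are at most $N^2$ blocks. A range counting query $q$ is a block, and $q(Y)$ is the sum of a tensor $Y$ over it.

We write $\log$ for the binary logarithm. Fix $0<\epsilon\le1$ and a failure probability $0<\mu<1$, and put
$$L=\ln(8N/\mu).$$
Then $d\le\log N\le2L$. All constants, including those in $O(\cdot)$, are absolute. In particular, they do not depend on $d$.

### 3.2 Differential Privacy

Two integer vectors are *neighbors* if their $\ell_1$ distance is one. A mechanism is $\epsilon$-DP if the probability of every event changes by a factor of at most $e^\epsilon$ between neighbors. We use the Laplace mechanism, sequential composition, post-processing and group privacy [19].

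### 3.3 Known Tools

**Factorization norm.** For a matrix $W$, let $\gamma_2(W)$ be the least $\gamma$ for which $W=G_1G_2$, where the rows of $G_1$ have Euclidean norm at most $\gamma$ and the columns of $G_2$ have norm at most 1. This is a norm. It does not increase when rows or columns are repeated or deleted, and it is submultiplicative under entrywise products [20].

A point of $[r]$ lies in at most $\log(4r)$ dyadic intervals, and every interval is a disjoint union of at most $2\log(4r)$ of them. Hence the incidence matrix of all intervals of $[r]$ satisfies
$$\gamma_2\le\sqrt2\log(4r). \tag{2}$$

**Approximating AND** [21]. There is $C_0\ge1$ such that, for all integers $0\le\ell\le d$, some real polynomial of degree at most $\sqrt{C_0d\ell}$ is within $2^{-\ell}$ of the AND of $d$ bits on every input.

**Hedge** [22, Theorem 2.2]. With $r$ experts, $K$ rounds and gains in $[-M,M]$, the exponential weights algorithm has regret at most $M\sqrt{2K\ln r}$ on every sequence of gains.

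## 4 Problem Formulation

### 4.1 Segmentation Cost

As in [1], the aggregation error of a block $B$ is $\mathrm{AE}(B)=\sum_{p\in B}|X_p-\bar X_B|$, where $\bar X_B$ is the mean count in $B$. For a partition $\pi$ of $U$ into blocks, let $\mathrm{AE}(\pi)$ be the sum over its blocks. Define
$$s(X)=\min_\pi\Big(|\pi|+\frac{\epsilon}{L}\mathrm{AE}(\pi)\Big).$$
This is at most $\epsilon$ times the optimum of the objective $\mathrm{AE}(\pi)+|\pi|/\epsilon$, which HDPView minimizes heuristically. The partitions into single cells and into one block give
$$1\le s(X)\le\min\{N,\ 1+2\epsilon n/L\}. \tag{3}$$

### 4.2 P-view with an Error Bound

We identify a p-view with the tensor $\tilde X$ obtained by spreading each stored count evenly over its block. The task is to publish $\tilde X$ and a number $\Theta$ under $\epsilon$-DP so that, with probability at least $1-\mu$,
$$\max_q|q(X)-q(\tilde X)|\le\Theta.$$
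The mechanism is given no bound on $n$ or $s(X)$.

## 5 Proposed Algorithm

### 5.1 Overview

**Algorithm 1 (ResView).**

1. Draw a partition $\pi$ with probability proportional to $\exp(-\epsilon\,\mathrm{AE}(\pi)/16-4L|\pi|)$.
2. Add $\mathrm{Lap}(4/\epsilon)$ to each block sum. On each block, let the tensor $H$ equal the nonnegative integer nearest to the noisy mean. Put $Y=X-H$.
3. Compute $\tilde M=\|Y\|_1+\mathrm{Lap}(4/\epsilon)+4L/\epsilon$. Put $\sigma=\max\{1,\epsilon\tilde M/(208L)\}$ and $M=208L\sigma/\epsilon$.
4. Among the procedures of Section 5.5, choose the one with the smallest error bound $E$. Run it through the envelope of Lemma 2, with $\epsilon_0=\epsilon/4$ and $\beta=\mu/8$, to obtain estimates $\hat y_q$ of all $q(Y)$.
5. Among the $Z\in\mathbb Z_{\ge0}^U$ with $\|Z-H\|_1\le M$, let $\tilde X$ minimize $\max_q|q(Z-H)-\hat y_q|$. Publish $\tilde X$ and $\Theta=2E$.

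The bounds compared in step 4 depend on the data only through $\sigma$. The set in step 5 is finite and contains $H$.

### 5.2 Private Segmentation

**Lemma 1.** *With probability at least $1-3\mu/8$, we have $|\pi|\le5s(X)$, $\|Y\|_1\le M$ and $\sigma\le s(X)$.*

*Proof.* Write $s=s(X)$ and $\phi(\pi)=\epsilon\,\mathrm{AE}(\pi)/16+L|\pi|$. The weight of $\pi$ in step 1 is $e^{-\phi(\pi)}e^{-3L|\pi|}$, and
$$\sum_\pi e^{-3L|\pi|}\le\sum_{m\ge1}(N^2e^{-3L})^m\le1.$$
The partitions with $\phi>5Ls$ thus have total weight at most $e^{-5Ls}$. An optimal partition has weight at least $e^{-4Ls}$. So, except with probability $e^{-L}\le\mu/8$, we have $|\pi|\le5s$ and $\mathrm{AE}(\pi)\le80Ls/\epsilon$.

Except with probability $(N+1)e^{-L}\le\mu/4$, every Laplace variable in steps 2 and 3 has absolute value at most $4L/\epsilon$. Rounding to the nearest nonnegative integer at most doubles the distance to any nonnegative integer. Therefore
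$$\|Y\|_1\le2\big(\mathrm{AE}(\pi)+4L|\pi|/\epsilon\big)\le200Ls/\epsilon,$$
and $\|Y\|_1\le\tilde M\le208Ls/\epsilon$. Finally, $\tilde M\le M$ by definition. ∎

### 5.3 Smooth Procedures

**Definition 1.** A randomized procedure with input $x\in\mathbb R^D$ is *$\rho$-smooth* if its transcript $z$ has a positive density $p_x(z)$ with respect to a measure independent of $x$, and $\ln p_x(z)$ is twice differentiable in $x$ with $\partial^2\ln p_x(z)/\partial x_j^2\ge-\rho$ for all $x,z,j$.

**Lemma 2 (envelope, after [3]).** *Let $0<\beta<1$, $\lambda=\ln(3D/\beta)$ and $\rho\le\epsilon_0^2/(8\lambda)$. For every $\rho$-smooth procedure there is an $\epsilon_0$-DP mechanism on $\mathbb Z^D$ whose density is at least $e^{-\beta}p_x$. In particular, the probability of any event falls by at most $\beta$.*

*Proof.* Sample from the density proportional to
$$g_x(z)=\sup_{v\in\mathbb Z^D}e^{-\epsilon_0\|v\|_1/2}\,p_{x+v}(z).$$
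Between neighbors, both $g_x(z)$ and its integral change by a factor of at most $e^{\epsilon_0/2}$. This gives privacy. Since $g_x\ge p_x$, it remains to prove $\int g_x\le e^\beta$.

Put $w=4\lambda/\epsilon_0$, and fix $z$ and $v$. Round the coordinates of $v$ independently and without bias to adjacent multiples of $w$, and call the result $V$. Then $\mathbb E|V_j|=|v_j|$ and $\mathrm{Var}\,V_j\le w|v_j|$. Applying the second-derivative bound one coordinate at a time gives
$$\mathbb E\ln p_{x+V}(z)\ge\ln p_{x+v}(z)-\rho w\|v\|_1/2.$$
Because $\rho w/2+\lambda/w\le\epsilon_0/2$,
$$\mathbb E\big[\ln p_{x+V}(z)-\lambda\|V\|_1/w\big]\ge\ln p_{x+v}(z)-\epsilon_0\|v\|_1/2.$$
Some outcome $V=w\kappa$ with $\kappa\in\mathbb Z^D$ attains at least this mean. Hence $g_x\le\sum_\kappa e^{-\lambda\|\kappa\|_1}p_{x+w\kappa}$, and
$$\int g_x\le\Big(\frac{1+e^{-\lambda}}{1-e^{-\lambda}}\Big)^D\le(1+3e^{-\lambda})^D\le e^\beta.\qquad∎$$

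**Lemma 3.** *Let $W$ be a $Q\times J$ matrix, $\rho,M>0$, $0<\beta<1$ and $\Lambda=\ln(2QJ/\beta)$. There are two $\rho$-smooth procedures with input $y\in\mathbb R^J$ that estimate $Wy$ with the following maximum errors, each with probability at least $1-\beta$.*

- ***Measure*** *has error at most $\gamma_2(W)\sqrt{2\Lambda/\rho}$.*
- ***Select*** *has error at most $\eta\,(3\sqrt M\Lambda^{3/4}\rho^{-1/4}+\Lambda\rho^{-1/2})$, provided that $\|y\|_1\le M$ and all entries of $W$ lie in $[-\eta,\eta]$.*

*Proof.* For Measure, take an optimal factorization $W=G_1G_2$. Release $z=G_2y+\mathcal N(0,\rho^{-1}I)$ and return $G_1z$. The second derivative of the log-density in $y_j$ is $-\rho\|G_2e_j\|_2^2\ge-\rho$. The error bound follows from the Gaussian tail and a union bound.

For Select, rescale so that $\eta=1$. (If $\eta=0$, return zero.) Put $K=\lceil M\sqrt{\rho/\Lambda}\rceil$ and $\zeta=\sqrt{\rho/K}$. Run Hedge for $K$ rounds on the experts $\pm Me_j$, and let $y_t$ be their weighted average in round $t$. Draw $f_t$ from the $2Q$ signed rows of $W$ with probability proportional to $\exp(\zeta\langle f,y-y_t\rangle)$, and give Hedge the gain $\langle f_t,\cdot\rangle$. Return $W\bar y$, where $\bar y$ is the mean of the $y_t$.

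The transcript $(f_t)$ determines all the $y_t$. Each round contributes $-\zeta^2$ times the variance of a $[-1,1]$-valued variable to a second derivative of the log-density. The procedure is therefore $\rho$-smooth.

Let $\Delta_t=\max_f\langle f,y-y_t\rangle-\langle f_t,y-y_t\rangle$. Given the past, $\mathbb Ee^{\zeta\Delta_t}\le2Q$. By Markov's inequality, with probability at least $1-\beta$,
$$\zeta\sum_t\Delta_t\le K\ln(2Q)+\ln(1/\beta)\le K\Lambda.$$
Since $y$ is a convex combination of experts, the regret bound then gives
$$\|W(y-\bar y)\|_\infty\le\frac1K\sum_t\big(\langle f_t,y-y_t\rangle+\Delta_t\big)\le M\sqrt{2\Lambda/K}+\Lambda\sqrt{K/\rho}.$$
Substituting $K$ finishes the proof. ∎

### 5.4 Splitting the Queries on a Small Grid

For integers $b\ge1$ and $0\le k\le d$, define
$$\gamma=2\binom d{\le k}^{1/2}\big(4\log(20b)\big)^k,\qquad
\eta=\begin{cases}2^{-\lfloor k^2/(C_0d)\rfloor},&k<d,\\0,&k=d,\end{cases}\tag{4}$$
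where $\binom d{\le k}=\sum_{j\le k}\binom dj$.

**Lemma 4.** *Let $W$ be the incidence matrix of blocks against cells in a $d$-dimensional grid with all sides at most $5b$. Then $W=W_1+W_2$, where $\gamma_2(W_1)\le\gamma$ and all entries of $W_2$ lie in $[-\eta,\eta]$.*

*Proof.* Let $A_i(q,p)$ be $1$ if $p_i$ lies in the $i$th side of $q$, and $-1$ otherwise. By (2),
$$\gamma_2(A_i)\le2\sqrt2\log(20b)+1\le4\log(20b).$$
Entrywise, $W$ is the AND of the conditions $A_i=1$.

Choose a multilinear polynomial $P$ on $\{-1,1\}^d$ of degree at most $k$ that is within $\eta$ of this AND. For $k<d$ it exists by Section 3.3, and for $k=d$ we take AND itself. Since $|P|\le2$, Parseval's identity and the Cauchy–Schwarz inequality bound the sum of its absolute coefficients by $2\binom d{\le k}^{1/2}$.

Put $W_1=P(A_1,\dots,A_d)$, with products taken entrywise. Every monomial has $\gamma_2$ norm at most $(4\log(20b))^k$, so the triangle inequality gives the claim. ∎

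### 5.5 Releasing the Residual

The input of this step is $x=(Y^+,Y^-)\in\mathbb Z^{2N}$, the positive and negative parts of $Y$. The *mass* of a set of cells is the sum of $Y^++Y^-$ over it, and its *signed count* is the sum of $Y^+-Y^-$. Both are linear in $x$, so the procedures below are defined for all real $x$. Put
$$\rho=\frac{\epsilon^2}{128\ln(48N/\mu)},$$
which is the smoothness that Lemma 2 requires in step 4.

**The direct procedure** calls Select on all range queries and the signed counts of all cells, with smoothness $\rho$ and failure probability $\mu/2$. Its error bound is
$$E_0=C_2L^{3/2}\sqrt\sigma/\epsilon.$$

**The tree procedure** has integer parameters $1\le h\le\lceil\log N\rceil$ and $0\le k\le d$. Put
$$b=\lceil\sigma^{1/h}\rceil,\qquad R=\binom{d+h}h,\qquad\tau=C_1L^2\sqrt R/\epsilon,\qquad T_j=4\tau b^{h-j}.$$
With $\gamma$ and $\eta$ from (4), its error bound is
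$$E_{h,k}=C_2\,2^hR^{3/2}L^2(\gamma+\eta\sqrt\sigma)/\epsilon. \tag{5}$$
Each of its calls to Lemma 3 uses smoothness $\rho/(4R)$ and failure probability $\mu/(8RN)$.

A node has a label $(B,i,j)$, where $B$ is a block. It also records a division of each of the first $i$ sides of $B$ into segments, and its children inherit these divisions. The root is $(U,0,0)$. There are three kinds of node.

- If $j=h$, the node is a *light leaf*, and nothing is released.
- If $i=d$, the node is a *grid leaf*. Its recorded segments divide $B$ into a grid. Apply Lemma 4, and call Measure for $W_1$ and Select for $W_2$ on the signed counts of the grid cells. Add the two estimates.
- Otherwise the node is *internal*. Let $F(t)$ be the mass of the first $t$ slices of $B$ along attribute $i+1$, and call Measure to obtain estimates $\tilde F(t)$. For $\ell=1,\dots,2b$, mark the first position $t_\ell$ with $\tilde F(t_\ell)\ge\ell T_{j+1}/2$, if there is one.

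At an internal node, each marked position forms a segment. So does each maximal run of unmarked positions, which we call a *gap*. There are at most $4b+1\le5b$ segments. The node has one *advance* child $(B,i+1,j)$, which records these segments. For each gap it has a *descent* child $(B',i,j+1)$, where $B'$ is the part of $B$ over that gap. A descent never changes a side whose segments have already been recorded.

To answer a query $q$, pass it down the tree in pieces, starting with $q$ at the root. At an internal node, side $i+1$ of the piece consists of a run of whole segments and parts of at most two other segments. A partly covered segment must be a gap. Send the portion over the run to the advance child and the other portions to the corresponding descent children, discarding empty portions.

A piece that reaches a grid leaf is a block of that grid. Let $\hat y_q$ be the sum of the estimates of these pieces.

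**Lemma 5.** *For suitable constants $C_1$ and $C_2$, each of these procedures is $\rho$-smooth. If $\|Y\|_1\le M$, then with probability at least $1-\mu/2$ it estimates every $q(Y)$ within its error bound.*

*Proof.* For the direct procedure this is Lemma 3, with $\Lambda=O(L)$, $1/\rho=O(L/\epsilon^2)$ and $M=208L\sigma/\epsilon$. We turn to the tree.

*Counting.* Give each node the word of advances and descents that leads to it. A leaf word ends at its $d$th advance or its $h$th descent. Padding it with the other letter gives a distinct word with exactly $d$ advances and $h$ descents. The possible words therefore form a full binary tree with $R$ leaves and fewer than $2R$ vertices.

By induction, nodes with the same word have disjoint blocks. Each cell thus lies in fewer than $2R$ nodes, and there are fewer than $2RN$ nodes in all. A query reaches at most $2^h$ leaves with a given word, so it ends in at most $2^hR$ disjoint pieces.

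*Smoothness.* Fixing the transcript fixes the tree, and the log-density is the sum of the conditional log-densities of the calls. A coordinate of $x$ affects only the calls at nodes that contain its cell, and there are fewer than $4R$ such calls. In each of them it enters one input coordinate with coefficient $\pm1$. Its second derivative is therefore at least $-\rho$.

*Accuracy of the calls.* There are fewer than $4RN$ calls, so all succeed with probability at least $1-\mu/2$. Since $R\le2^{d+h}\le2N^2$, every call has $\Lambda=O(L)$. By (2) and Lemma 3, $|\tilde F-F|\le\tau$ at every internal node if $C_1$ is large enough. The signed counts at a grid leaf have $\ell_1$ norm at most $M$, so every estimate there has error
$$O\big(\gamma L\sqrt R/\epsilon+\eta L^{3/2}\sqrt{R\sigma}/\epsilon\big).\tag{6}$$

*Mass of the nodes.* We claim that a node $(B,i,j)$ has mass at most $T_j$. For the root, $T_0\ge4\tau\sigma\ge M$ if $C_1\ge52$. An advance preserves the claim.

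Consider a gap with last position $t$, and write $T=T_{j+1}$. Let $\ell$ be the largest index for which $t_\ell$ precedes the gap, or $0$ if there is none. The mass before the gap is at least $\ell T/2-\tau$.

- If $\ell<2b$, then $t_{\ell+1}$ is absent or lies after the gap, so $F(t)\le(\ell+1)T/2+\tau$.
- If $\ell=2b$, then $F(t)\le T_j=\ell T/2$.

In both cases the gap has mass at most $T/2+2\tau\le T$, which proves the claim.

A piece at a light leaf therefore has signed count at most $T_h=4\tau$ in absolute value. Summing this bound or (6) over at most $2^hR$ pieces, and using $\gamma\ge1$, gives (5). ∎

### 5.6 Privacy Accounting

**Theorem 1.** *ResView is $\epsilon$-DP.*

*Proof.* One record changes $\mathrm{AE}(\pi)$ by at most 2 [1, Theorem 3]. The weights in step 1 and their sum therefore change by a factor of at most $e^{\epsilon/8}$, so this step is $\epsilon/4$-DP. Given the earlier outputs, steps 2 and 3 are Laplace mechanisms of sensitivity one, and each is $\epsilon/4$-DP.

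For a fixed integer tensor $H$, neighboring tensors $X$ give neighboring vectors $x$. Lemmas 2 and 5 then show that step 4 is $\epsilon/4$-DP, whether or not $\|Y\|_1\le M$. Step 5 is post-processing. ∎

### 5.7 Error Analysis

**Theorem 2.** *There is an absolute constant $C$ such that, for every $X$, the following holds with probability at least $1-\mu$. The output of ResView satisfies*
$$\max_q|q(X)-q(\tilde X)|\le\Theta,$$
*and for every real $s\ge s(X)$:*

*(a) in every dimension, $\ \Theta\le C\epsilon^{-1}L^{3/2}\sqrt s$;*

*(b) if $d\le c\log s$ with $c\ge2$, then $\ \Theta\le C\epsilon^{-1}L^2\,s^{\frac12-\frac1{Cc\log^2c}}$;*

*(c) if $d\le\log s$, then $\ \Theta\le\epsilon^{-1}L^2\,(C\log s/d)^d$.*

*Proof.* Lemmas 1, 5 and 2 contribute failure probabilities $3\mu/8$, $\mu/2$ and $\mu/8$. So with probability at least $1-\mu$, the conclusions of Lemma 1 hold and every $\hat y_q$ is within $E$ of $q(Y)$. Then $X$ is feasible in step 5 with objective value at most $E$. The triangle inequality bounds the error of $\tilde X$ by $2E=\Theta$.

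It remains to bound $E$, using $\sigma\le s$. We may assume $s\le N$. Otherwise we replace $s$ by $N$, which is allowed by (3) and $d\le\log N$, and which only strengthens the claims. Write $t=\log s$.

Part (a) follows from $E\le E_0$.

For (c), take $h=k=d$. Then $R\le4^d$, $\eta=0$ and $b\le2s^{1/d}$. Since $t\ge d$, we have $4\log(20b)\le26t/d$, and so $\gamma\le2\cdot2^{d/2}(26t/d)^d$. Now apply (5).

For (b), let $a\le1/2$ be a sufficiently small positive constant, and set
$$\theta=\frac{a^3}{c^2},\quad\delta=\frac{a^2}{C_0c\log^2c},\quad k_0=\frac{at}{\log c},\quad h=\lceil\theta t\rceil,\quad k=\min\{d,\lfloor k_0\rfloor\}.$$
We use the bound $\binom D{\le j}\le(eD/j)^j$, whose right side increases with $j$ on $[0,D]$ and is read as 1 at $j=0$.

*The tree overhead.* Since $h-1\le\theta t$ and $d\le ct$,
$$R\le(d+1)\binom{d+h-1}{h-1}\le(d+1)(4c/\theta)^{\theta t}.$$
Hence $2^hR^{3/2}\le2(d+1)^{3/2}s^{2\theta\log(4c/\theta)}$. Uniformly in $c\ge2$,
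$$\frac{2\theta\log(4c/\theta)}{\delta}=\frac{2C_0a\log(4c^3/a^3)\log^2c}{c}=O(a\log(1/a)).$$
For small $a$ we obtain $2^hR^{3/2}\le2(d+1)^{3/2}s^{\delta/2}$.

*The polynomial part.* We have $b\le2^{1+1/\theta}$ and $1/\theta\ge32$, so $4\log(20b)\le8/\theta$. Since $k\le k_0\le ct$, for small $a$,
$$\gamma\le2\Big(\frac{8ec\log c}{a\theta}\Big)^{at/\log c}=2s^{O(a\log(1/a))}\le2s^{1/4}.$$

*The remainder.* If $k=d$, then $\eta=0$. Otherwise $k^2\ge k_0^2-(2k+1)\ge k_0^2-2d$. Thus $k^2/(C_0d)\ge\delta t-2$, and $\eta\le8s^{-\delta}$.

As $\delta\le1/4$ and $d\le2L$, these three estimates and (5) give
$$E_{h,k}=O\big(\epsilon^{-1}L^{7/2}s^{1/2-\delta/2}\big).$$
Finally, $E\le E_0^{3/4}E_{h,k}^{1/4}=O(\epsilon^{-1}L^2s^{1/2-\delta/8})$, which proves (b). ∎

**Comparison with HDPView.** Fix the hyperparameters of HDPView. It accepts a block at depth $k_i$ only if its aggregation error is at most $O(k_i/\epsilon)$ plus a Laplace variable of scale $O(1/\epsilon)$. It makes fewer than $2N$ such tests. With probability at least $1-\mu$, its own partition therefore shows that $s(X)=O(\sum_i(1+k_i/L))$. Already part (a) then gives
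$$\Theta=O\Big(\frac L\epsilon\sqrt{\textstyle\sum_i(k_i+L)}\Big).$$
The sum over blocks in (1) has moved under a square root, the numbers $\xi_i$ are gone, and the bound holds for all queries together. For a query that meets only a few blocks, (1) can still be smaller.

**Comparison with the square-root rate.** By (3), part (a) is $O(L\sqrt{n/\epsilon}+L^{3/2}/\epsilon)$, which recovers the rate of [3] for ranges whenever that rate is below $n$. It is smaller when the data have a good partition. Parts (b) and (c) improve that rate even for the worst data.

## 6 Evaluation

Our evaluation is analytical. We ask whether another mechanism could do better, and how many blocks the view needs.

### 6.1 Effectiveness

**Theorem 3.** *Let $s\ge4$. Suppose that an $\epsilon$-DP mechanism, on every tensor with at most $s/\epsilon$ records, answers all range queries within $E$ with probability at least $0.9$.*

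*(a) If $d\le\log s$ and all $u_i\ge s^{1/d}$, then $E\ge\frac1{10\epsilon}\big(\frac{\ln s}{5d}\big)^d$.*

*(b) If $d\ge c\log s$ with $4\le c\le s$, then $E\ge\frac1{10\epsilon}s^{1/2-3/\log c}$.*

By (3), these tensors have $s(X)\le s$, so the bounds apply to the setting of Theorem 2.

*Proof.* Let $W$ be the incidence matrix of $Q$ queries against $J\le s$ cells, with repeated queries allowed. A *witness* is a $Q\times J$ matrix $\Phi$ of operator norm at most 1 whose columns satisfy $\langle\Phi_j,W_j\rangle\ge\alpha>0$ for all $j$. Its *value* is $\nu=\alpha\sqrt{J/Q}$. Taking the product of configurations on disjoint attributes takes the Kronecker products of these matrices and multiplies their values.

We first show that $E\ge\nu/(10\epsilon)$. Put $w=\lfloor1/\epsilon\rfloor$, draw $\chi$ uniformly from $\{0,1\}^J$, and place $w\chi_j$ records in cell $j$. Let $z$ be the vector of errors on the $Q$ queries. An observer who knows every bit except $\chi_j$ can compute
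$$w\chi_j\langle\Phi_j,W_j\rangle+\langle\Phi_j,z\rangle.$$
Comparing this number with $w\alpha/2$ recovers $\chi_j$ whenever $|\langle\Phi_j,z\rangle|<w\alpha/2$.

If $\|z\|_\infty\le E$, then $\sum_j\langle\Phi_j,z\rangle^2\le QE^2$. On the other hand, group privacy and $w\epsilon\le1$ limit the success probability of each guess to $e/(1+e)$. Averaging over $j$ gives
$$0.9\Big(1-\frac{4E^2}{w^2\nu^2}\Big)\le\frac e{1+e}.$$
Thus $E\ge w\nu/5\ge\nu/(10\epsilon)$.

For (a), put $r=\lfloor s^{1/d}\rfloor$. On one attribute, take
$$W_{ij}=\mathbf 1[j\le i],\qquad\Phi_{ij}=\frac1{\pi(i-j+1/2)},\qquad i\in[2r],\ j\in[r].$$
The numbers $1/(\pi(\ell+1/2))$, $\ell\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm i e^{-\mathrm i\varphi/2}$ on $[0,2\pi]$. Hence $\Phi$ is a submatrix of a unitary operator. Moreover,
$$\langle\Phi_j,W_j\rangle\ge\sum_{\ell=0}^r\frac1{\pi(\ell+1/2)}\ge\frac{\ln(2r)}\pi.$$
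The value is at least $\ln(2r)/(\pi\sqrt2)\ge(\ln s)/(5d)$. Take the product of $d$ copies.

For (b), put $p=\lceil\log s/\log c\rceil$ and $r=\lfloor s^{1/p}\rfloor\le c$. Take the $r$ unit vectors of $\{0,1\}^r$ as cells. Every subset $S$ of them is cut out by a block. The matrix $\Phi_{Sj}=2^{-r/2}(2\cdot\mathbf 1[j\in S]-1)$ has orthonormal columns and is a witness of value $\sqrt r/2$.

Since $p\le2\log s/\log c\le\log s$, the product of $p$ copies uses at most $d$ attributes and $s$ cells. Its value is
$$(\sqrt r/2)^p\ge\sqrt s\,2^{-3p/2}\ge s^{1/2-3/\log c}.\qquad∎$$

Let $E^*(n,d)$ be the infimum of the maximum range errors that 1-DP mechanisms can guarantee with probability $0.9$ on all tensors with at most $n$ records in $[n]^d$.

**Corollary 1.** *For $n\ge4$ and $d\le\log n$,*
$$\log E^*(n,d)=d\log\frac{\log n}d\pm O(d+\log\log n).$$
*For any sequence $d=d(n)$, we have $E^*\le n^{o(1)}$ if and only if $d=o(\log n)$, and $E^*\le n^{1/2-\Omega(1)}$ if and only if $d=O(\log n)$.*

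*Proof.* Take $\mu=0.1$ and $s=n$, so that $L=O(d\log n)$. Theorems 2(c) and 3(a) give the formula. Theorems 2(c) and 2(b) give the two "if" statements.

The function $E^*$ is nondecreasing in $d$. If $d\ge a\log n$ infinitely often, where we may take $0<a\le1/20$, then Theorem 3(a) on $\lfloor a\log n\rfloor$ attributes gives $E^*\ge n^a/20$ infinitely often. If $d/\log n$ is unbounded, then Theorem 3(b) applies infinitely often for every fixed $c\ge4$. ∎

### 6.2 Space Efficiency

**Theorem 4.** *On the event of Theorem 2, $\tilde X$ is a p-view with nonnegative integer counts and $O(dL\,s(X)/\epsilon)$ blocks.*

*Proof.* The tensor $H$ is constant on each of the at most $5s(X)$ blocks of $\pi$. The integer tensor $\tilde X$ differs from $H$ in at most $M\le208Ls(X)/\epsilon$ cells. Isolating one cell inside its current block takes at most $2d$ cuts. ∎

## 7 Conclusion

We asked how accurate a private view can be when the dimension grows. ResView publishes a bound for all range queries that needs no scattering assumption and is governed by the best partition of the data. In the worst case, its error is subpolynomial below logarithmic dimension and polynomially below $\sqrt n$ throughout logarithmic dimension. No purely private mechanism extends either range.

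Two questions remain open. For $d=c\log n$, the best saving in the exponent lies between $\Omega(1/(c\log^2c))$ and $O(1/\log c)$, and we have not closed this gap. Also, unlike HDPView, our algorithm is not efficient: we give no polynomial-time implementation of the partition sampling, the envelope or the final fit.
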